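\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ln}{\mathcal{L}^2_n}
\newcommand{\Lq}{\mathcal{L}^2_q}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{\bf An Elementary Proof of the Stability Conditions for Saturated
Boundary Control of Linear Hyperbolic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear 1D hyperbolic systems with constant positive speeds, a saturated static
boundary feedback, and an in-domain disturbance are considered. Using
nonlinear semigroup theory, Shreim, Ferrante, and Prieur showed that the
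closed loop has unique mild solutions and that three matrix inequalities imply
a global input-to-state stability bound in $\mathcal{L}^2$. Both results are
derived here from one energy inequality, obtained by summing the implicit
Euler steps that define a mild solution. The stability proof needs no
existence or regularity result, and the existence proof needs no resolvent and
no generation theorem. A square root missing from the printed disturbance gain
is restored, and an example shows that this correction is necessary.
\end{abstract}

\section{Introduction}

Flow in channels, pipelines, and roads is often described by hyperbolic
partial differential equations whose sensors and actuators sit at the ends of
the domain. For these systems, quadratic Lyapunov functionals with an
exponential weight turn boundary stabilization into a question about matrices
\cite{CAB,BC}. Real actuators saturate, and the usual way to account for this
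in a Lyapunov computation is a sector inequality \cite{TGGQ}. Shreim,
Ferrante, and Prieur \cite{SFP} combined the two tools to obtain matrix
conditions for input-to-state stability (ISS) with respect to in-domain
disturbances.

The Lyapunov computation is short. Most of the work lies in justifying it for
$\mathcal{L}^2$ solutions, because saturation makes the domain of the
transport operator nonlinear. The route in \cite{SFP} is to prove
dissipativity, verify a range condition by a fixed point argument, invoke the
generation and regularity theorems for nonlinear semigroups \cite{CL,Barbu},
differentiate the functional along strong solutions, and approximate mild
solutions by strong ones. Hayat \cite{Hayat} treats more general semilinear
systems with Lipschitz boundary conditions in the same order: semigroup
well-posedness based on \cite{DFP}, an estimate for $\mathcal{H}^1$ solutions,
and a density argument. The passage from classical to generalized solutions
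also underlies the recent ISS analysis in \cite{EJP}. A different line of work
solves the boundary condition step by step in time, using the delay between
inflow and outflow. See \cite{CMM} for the wave equation and \cite{BCH} for
entropy solutions of conservation laws.

In this paper, we prove the two theorems of \cite{SFP}, under the same
hypotheses and for the same class of solutions, without semigroup theory. A
mild solution is by definition a limit of implicit Euler schemes, and every
Euler iterate already lies in $\mathcal{H}^1$ and satisfies the boundary
condition. We can therefore integrate by parts on the iterates and add up. The
resulting inequality compares a mild solution with a classical one. Comparison
with zero gives the stability theorem. Comparison with explicit solutions,
with the sign of the weight's exponent reversed, gives existence and
uniqueness.

The functional and the matrix conditions are those of \cite{SFP}. Passing an
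inequality from the Euler scheme to its limit is the idea behind B\'enilan's
integral solutions \cite{Benilan,Barbu}, and the explicit solutions come from
the classical method of steps, as in \cite{CMM,BCH}. Our contribution is the
short argument that results from putting these together. No result from the
cited works is used in the proofs. One constant differs from the statement in
\cite{SFP}, where a square root is missing; see Remark~\ref{rem:gain}.

Section~\ref{sec:problem} describes the system and its solutions.
Section~\ref{sec:wp} proves the energy inequality and well-posedness.
Section~\ref{sec:stab} proves the stability theorem and its design form.
Section~\ref{sec:ex} gives an example concerning the gain.

\subsection{Notation}
We write $\mathbb{S}^n_p$ for the symmetric positive definite $n\times n$
matrices and $\mathbb{D}^n_p$ for the diagonal ones. Inequalities between
symmetric matrices are in the semidefinite sense, and $*$ marks a block
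determined by symmetry. For $R\in\mathbb{S}^n_p$, $|y|_R^2:=y^\top Ry$, and
$\lambda_{\min}(R)$, $\lambda_{\max}(R)$ are the extreme eigenvalues. We set
$\Ln:=\mathcal{L}^2(0,1;\R^n)$, with its usual norm $\norm{\cdot}$.

\section{Problem Statement}\label{sec:problem}

\subsection{Problem setup}
Let $\Lambda=\diag(\lambda_1,\dots,\lambda_n)\in\mathbb{D}^n_p$,
$H\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $N\in\R^{n\times q}$. For a
gain $K\in\R^{m\times n}$, the closed-loop system on $z\in(0,1)$ is
\begin{equation}\label{eq:pde}
X_t+\Lambda X_z=Nd,\qquad X(t,0)=F(X(t,1)),\qquad X(0,\cdot)=X_0,
\end{equation}
where $d$ is the disturbance and
\[
F(y):=Hy+B\sigma(Ky)=H_{cl}\,y+B\phi(Ky).
\]
Here $\sigma(u)_i:=\max(-\bar u_i,\min(u_i,\bar u_i))$ is the saturation with
levels $\bar u_i>0$, $\phi(u):=\sigma(u)-u$, and $H_{cl}:=H+BK$. The map $F$
is globally Lipschitz and $F(0)=0$.

\subsection{Notion of solution}
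Define
\[
\A x:=-\Lambda x_z,\qquad
\mathcal{D}(\A):=\{x\in\mathcal{H}^1(0,1;\R^n):x(0)=F(x(1))\}.
\]
Then \eqref{eq:pde} reads $\dot X=\A X+f$ with source $f=Nd$. As in
\cite{SFP}, solutions are understood in the sense of \cite[Section~4.1]{Barbu},
which we spell out.

\begin{definition}\label{def:mild}
Let $f\in\mathcal{L}^1(0,\tau;\Ln)$. A function $X\in\mathcal{C}([0,\tau];\Ln)$
is a \emph{mild solution with source $f$} if, for every $\epsilon>0$, there are
times $0=t_0<\dots<t_r\le\tau$ with $h_k:=t_k-t_{k-1}<\epsilon$ and
$\tau-t_r<\epsilon$, and elements $x^0,f^k\in\Ln$, $x^k\in\mathcal{D}(\A)$,
such that
\begin{equation}\label{eq:euler}
x^k-x^{k-1}=h_k(\A x^k+f^k),\qquad k=1,\dots,r,
\end{equation}
and
\[
\sup_{[0,t_r]}\norm{\bar x-X}\le\epsilon,\qquad
\int_0^{t_r}\norm{\bar f-f}\,ds<\epsilon .
\]
The step functions $\bar x,\bar f$ equal $x^k,f^k$ on $(t_{k-1},t_k]$, and
$\bar x(0)=x^0$. On $[0,\infty)$, the property is required on every
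$[0,\tau]$. A \emph{mild solution pair} $(X,d)$ to \eqref{eq:pde} consists of
$d\in\mathcal{L}^1(0,\tau;\Lq)$ and a mild solution $X$ with source $Nd$ and
$X(0)=X_0$.
\end{definition}

We call $Y\in\mathcal{C}^1([0,\tau];\Ln)$ a \emph{classical solution with
source} $g\in\mathcal{C}([0,\tau];\Ln)$ if $Y(t)\in\mathcal{D}(\A)$ and
$\dot Y(t)=\A Y(t)+g(t)$ for all $t$. On any grid, its \emph{samples}
\begin{equation}\label{eq:sample}
y^k:=Y(t_k),\qquad g^k:=g(t_k)+\frac{y^k-y^{k-1}}{h_k}-\dot Y(t_k)
\end{equation}
satisfy \eqref{eq:euler}. Since $Y$, $\dot Y$, and $g$ are uniformly
continuous, $\bar y\to Y$ and $\bar g\to g$ uniformly as the mesh tends to
zero. In particular, classical solutions are mild.

\begin{problem}\label{prob}
Find $K$ and $\kappa,\omega,\gamma>0$ such that every mild solution pair to
\eqref{eq:pde} satisfies, at every time $t$ in its domain,
\begin{equation}\label{eq:iss}
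\norm{X(t)}\le\kappa e^{-\omega t}\norm{X_0}
+\gamma\Big(\int_0^t\norm{d(s)}^2\,ds\Big)^{1/2}.
\end{equation}
\end{problem}

\section{Well-posedness of the Closed-Loop System}\label{sec:wp}

We begin with the inequality on which both theorems rest. For
$P\in\mathbb{D}^n_p$ and $\mu\in\R$, let
\[
\langle x,y\rangle_\mu:=\int_0^1e^{-\mu z}x(z)^\top Py(z)\,dz,\qquad
V(x):=\langle x,x\rangle_\mu .
\]
This inner product is equivalent to the usual one on $\Ln$.

\begin{proposition}\label{prop:energy}
Suppose that $P\in\mathbb{D}^n_p$ and $\mu\in\R$ satisfy
\begin{equation}\label{eq:bdry}
|F(a)-F(b)|^2_{P\Lambda}\le e^{-\mu}|a-b|^2_{P\Lambda}
\qquad\forall a,b\in\R^n .
\end{equation}
Let $X$ be a mild solution with source $f$ and $Y$ a classical solution with
source $g$, both on $[0,\tau]$, and let $E:=X-Y$. Then, for all $\alpha\in\R$
and $t\in[0,\tau]$,
\begin{equation}\label{eq:energy}
e^{\alpha t}V(E(t))\le V(E(0))+\int_0^te^{\alpha s}
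\big\langle E,(\alpha I-\mu\Lambda)E+2(f-g)\big\rangle_\mu\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Take a scheme \eqref{eq:euler} for $X$ with $|\alpha|\epsilon<1$, sample $Y$ on
the same grid by \eqref{eq:sample}, and set $w^k:=x^k-y^k$. For $k\ge1$, both
$x^k$ and $y^k$ lie in $\mathcal{D}(\A)$. Integration by parts and
\eqref{eq:bdry} give
\[
2\langle w^k,\A x^k-\A y^k\rangle_\mu
=|w^k(0)|^2_{P\Lambda}-e^{-\mu}|w^k(1)|^2_{P\Lambda}
-\mu\langle w^k,\Lambda w^k\rangle_\mu
\le-\mu\langle w^k,\Lambda w^k\rangle_\mu .
\]
Since $V(w^k)-V(w^{k-1})\le2\langle w^k,w^k-w^{k-1}\rangle_\mu$, it follows
from \eqref{eq:euler} that
\[
(1+\alpha h_k)V(w^k)-V(w^{k-1})
\le h_k\big\langle w^k,(\alpha I-\mu\Lambda)w^k+2(f^k-g^k)\big\rangle_\mu .
\]
Let $\pi_k:=\prod_{j=1}^k(1+\alpha h_j)>0$ and $\pi_0:=1$. After
multiplication by $\pi_{k-1}$, the left-hand sides telescope:
\[
\pi_kV(w^k)\le V(w^0)+\sum_{j=1}^kh_j\pi_{j-1}
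\big\langle w^j,(\alpha I-\mu\Lambda)w^j+2(f^j-g^j)\big\rangle_\mu .
\]
Fix $t\in(0,\tau)$, choose $k$ with $t\in(t_{k-1},t_k]$, and let
$\epsilon\to0$. The sum is the integral of a step function over $(0,t_k)$, and
$t_k\to t$. Moreover, $\log\pi_j=\alpha t_j+O(\epsilon)$ uniformly in $j$,
$\bar w\to E$ uniformly, and $\bar f-\bar g\to f-g$ in $\mathcal{L}^1$. The
limit is therefore \eqref{eq:energy}. The endpoints follow by continuity.
\end{proof}

The next result supplies solutions to compare with. It is needed only for
well-posedness.

\begin{proposition}\label{prop:classical}
For all $Y_0\in\mathcal{C}^\infty_c((0,1);\R^n)$ and
$g\in\mathcal{C}^\infty_c((0,\tau)\times(0,1);\R^n)$, there is a classical
solution $Y$ with source $g$ and $Y(0)=Y_0$.
\end{proposition}

\begin{proof}
Extend the data by zero and set, for $t\ge0$,
\[
U_i(t,z):=Y_{0,i}(z-\lambda_it)+\int_0^tg_i(s,z-\lambda_i(t-s))\,ds,\qquad
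Y_i(t,z):=U_i(t,z)+v_i(t-z/\lambda_i).
\]
The function $U$ is smooth, $U_t+\Lambda U_z=g$, and $U(t,0)=0=U(0,1)$. Define
the inflow $v$ by
\[
v(t)=0\quad(t\le0),\qquad v(t)=F(Y(t,1))\quad(t\ge0).
\]
The two formulas agree at $t=0$. The second involves $v$ only at times up to
$t-1/\lambda_{\max}(\Lambda)$. By induction over intervals of length
$1/\lambda_{\max}(\Lambda)$, it determines $v$ and shows that $v$ is locally
Lipschitz. Hence $Y(0)=Y_0$, $Y(t)\in\mathcal{D}(\A)$, and
$Y_t+\Lambda Y_z=g$. Finally, $t\mapsto v_i'(t-\cdot/\lambda_i)$ is continuous
into $\mathcal{L}^2(0,1)$, by continuity of translations. Thus
$Y\in\mathcal{C}^1([0,\tau];\Ln)$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{SFP}}]\label{thm:wp}
For every gain $K$, every $X_0\in\Ln$, and every
$d\in\mathcal{L}^1(0,\tau;\Lq)$ with $0<\tau\le\infty$, system \eqref{eq:pde}
has exactly one mild solution pair $(X,d)$.
\end{theorem}

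\begin{proof}
Let $\tau<\infty$. Since $F$ is Lipschitz, \eqref{eq:bdry} holds with $P=I$ and
some $\mu<0$. Take $\alpha=\mu\lambda_{\max}(\Lambda)$, so that
$\alpha I-\mu\Lambda\le0$. With $M:=\max_{[0,\tau]}\norm{E}$, inequality
\eqref{eq:energy} gives $M^2\le CM(\norm{E(0)}+\norm{f-g}_{\mathcal{L}^1})$,
where $C$ depends only on $\mu,\alpha,\tau$. Thus, for $X$ mild and $Y$
classical,
\begin{equation}\label{eq:cont}
\max_{[0,\tau]}\norm{X-Y}\le
C\big(\norm{X(0)-Y(0)}+\norm{f-g}_{\mathcal{L}^1}\big).
\end{equation}
By Proposition~\ref{prop:classical} and density of test functions, there are
classical solutions $Y^{(j)}$ whose initial states tend to $X_0$ in $\Ln$ and
whose sources tend to $Nd$ in $\mathcal{L}^1(0,\tau;\Ln)$. By
\eqref{eq:cont}, they form a Cauchy sequence in $\mathcal{C}([0,\tau];\Ln)$.
The limit $X$ is mild: given $\epsilon$, choose $j$ so that $Y^{(j)}$ and its
source are within $\epsilon/2$ of $X$ and $Nd$, and sample $Y^{(j)}$ on a fine
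enough grid. By \eqref{eq:cont} again, every mild solution with these data
equals $\lim_jY^{(j)}$, which proves uniqueness. For $\tau=\infty$, the
solutions on bounded intervals agree by uniqueness.
\end{proof}

\section{Stability Analysis and Control Design}\label{sec:stab}

\subsection{Quadratic conditions}
We now prove the main theorem. Its proof uses only
Proposition~\ref{prop:energy}, with $Y=0$.

\begin{theorem}[{\cite[Theorem~2]{SFP}}]\label{thm:iss}
Let $P\in\mathbb{D}^n_p$, $T\in\mathbb{D}^m_p$, $\Gamma\in\mathbb{S}^n_p$, and
$\mu,\chi,\alpha>0$ satisfy
\begin{gather}
\begin{pmatrix}
H_{cl}^\top P\Lambda H_{cl}-e^{-\mu}P\Lambda&H_{cl}^\top P\Lambda B-K^\top T\\
*&B^\top P\Lambda B-2T
\end{pmatrix}\le0,\label{eq:lmi1}\\
\begin{pmatrix}\Gamma&PN\\ *&\chi^2I\end{pmatrix}\ge0,\qquad
P(\alpha I-\mu\Lambda)+\Gamma\le0.\label{eq:lmi2}
\end{gather}
Then $K$ solves Problem~\ref{prob} with
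\begin{equation}\label{eq:const}
\omega=\frac\alpha2,\qquad
\kappa=e^{\mu/2}\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}},\qquad
\gamma=\frac{\chi e^{\mu/2}}{\sqrt{\lambda_{\min}(P)}} .
\end{equation}
\end{theorem}

\begin{proof}
Given $a,b\in\R^n$, let $y:=a-b$ and $p:=\phi(Ka)-\phi(Kb)$, so that
$F(a)-F(b)=H_{cl}y+Bp$ and $p+Ky=\sigma(Ka)-\sigma(Kb)$. Componentwise, $\phi$
is nonincreasing and $\sigma$ is nondecreasing, so $p_i(p+Ky)_i\le0$.
Evaluating \eqref{eq:lmi1} at $(y,p)$ gives
\[
|F(a)-F(b)|^2_{P\Lambda}-e^{-\mu}|y|^2_{P\Lambda}\le2p^\top T(p+Ky)\le0,
\]
which is \eqref{eq:bdry}. Next, by \eqref{eq:lmi2}, for all $\xi\in\R^n$ and
$\eta\in\R^q$,
\[
\xi^\top P(\alpha I-\mu\Lambda)\xi+2\xi^\top PN\eta
\le-\xi^\top\Gamma\xi+2\xi^\top PN\eta\le\chi^2|\eta|^2 .
\]
Since $e^{-\mu z}\le1$, inequality \eqref{eq:energy} with $Y=0$, $g=0$, and
$f=Nd$ yields
\begin{equation}\label{eq:fading}
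V(X(t))\le e^{-\alpha t}V(X_0)
+\chi^2\int_0^te^{-\alpha(t-s)}\norm{d(s)}^2\,ds .
\end{equation}
Now use $e^{-\mu}\lambda_{\min}(P)\norm{x}^2\le V(x)\le
\lambda_{\max}(P)\norm{x}^2$, bound $e^{-\alpha(t-s)}$ by $1$, and take square
roots. This gives \eqref{eq:iss} with the constants \eqref{eq:const}.
\end{proof}

\begin{remark}\label{rem:gain}
The arXiv version of \cite{SFP} prints
$\gamma=\chi e^{\mu/2}/\lambda_{\min}(P)$. This is a misprint: both the proof
and Corollary~1 of that paper correspond to \eqref{eq:const}. The printed value
follows from \eqref{eq:const} when $\lambda_{\min}(P)\le1$, and
Section~\ref{sec:ex} shows that it is false in general.
\end{remark}

\subsection{Control design}
For fixed $\mu$ and $\alpha$, the change of variables of \cite{SFP} makes the
conditions linear.

\begin{corollary}[{\cite[Corollary~1]{SFP}}]
Let $Q\in\mathbb{D}^n_p$, $S\in\mathbb{D}^m_p$,
$\widehat\Gamma\in\mathbb{S}^n_p$, $W\in\R^{m\times n}$, and $\mu,\alpha>0$
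satisfy
\[
\begin{pmatrix}
-Q\Lambda^{-1}&HQ+BW&BS\\ *&-e^{-\mu}\Lambda Q&-W^\top\\ *&*&-2S
\end{pmatrix}\le0,\qquad
\begin{pmatrix}\widehat\Gamma&N\\ *&I\end{pmatrix}\ge0,\qquad
Q(\alpha I-\mu\Lambda)+\widehat\Gamma\le0 .
\]
Then $K=WQ^{-1}$ solves Problem~\ref{prob}, with the constants
\eqref{eq:const} for $P=Q^{-1}$ and $\chi=1$. In particular,
$\gamma=e^{\mu/2}\sqrt{\lambda_{\max}(Q)}$.
\end{corollary}

\begin{proof}
Set $T=S^{-1}$ and $\Gamma=P\widehat\Gamma P$. In the first inequality, take
the Schur complement of $-Q\Lambda^{-1}$ and multiply on both sides by
$\diag(P,T)$. This gives \eqref{eq:lmi1}. Multiplying the other two on both
sides by $\diag(P,I)$ and by $P$, respectively, gives \eqref{eq:lmi2}.
\end{proof}

\section{Numerical Example}\label{sec:ex}
Take $n=m=q=1$, $\Lambda=B=N=1$, and $H=K=0$. For every $\theta>0$, conditions
\eqref{eq:lmi1} and \eqref{eq:lmi2} hold with
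\[
\mu=1,\qquad\alpha=\tfrac12,\qquad P=T=\theta,\qquad
\Gamma=\tfrac\theta2,\qquad\chi^2=2\theta .
\]
For $X_0=0$ and $d=1$ on $[0,1]\times(0,1)$, the function $X(t,z)=\min(t,z)$ is
a classical solution, and $\norm{X(1)}=1/\sqrt3$. Every valid gain in
\eqref{eq:iss} is therefore at least $1/\sqrt3$. Formula \eqref{eq:const} gives
$\gamma=\sqrt{2e}$ for all $\theta$. Without the square root it would give
$\sqrt{2e/\theta}$, which is too small when $\theta>6e$.

\section{Conclusion}
The well-posedness and stability theorems of \cite{SFP} have been obtained from
a single weighted inequality, proved directly on the Euler scheme. The
saturation enters the analysis only through $F(0)=0$ and the Lipschitz bound
\eqref{eq:bdry}. The matrix conditions are unchanged, so the gain is in the
proof and not in the set of admissible controllers. The argument has been
given for constant diagonal speeds, and the more general systems of
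\cite{Hayat} are not covered.

\end{document}
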